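# SHARP CONVERGENCE BOUNDS FOR APPROXIMATE NULLSPACE ITERATIONS FOR KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito, Kunisch, Schulz and Gherman showed that the approximate nullspace iteration for linear-quadratic problems converges if its forward, adjoint and design solvers are accurate enough. Their threshold depends on the problem, and their rate is of cube-root order in the solver errors. We determine the exact worst-case rate in terms of these errors and one coupling constant. It is of square-root order. For a transposed adjoint solver and a positive definite design preconditioner, we find the exact worst-case convergence region for every contraction factor of the forward solver. Suppose in addition that the objective is convex without cross terms and that the solver contracts in the norm of a positive definite state Hessian. Then the worst-case rate over all dimensions is the largest root modulus of three explicit cubics, and the best threshold for the errors is the absolute constant $(5-\sqrt{17})/4$. We also obtain an exact convergence threshold for self-adjoint solvers and convex objectives with cross terms.

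**Key words.** KKT systems, nullspace iterations, one-shot methods, worst-case convergence rates.

**AMS subject classifications.** 65F10, 65K05, 90C20, 93C20.

## 1. Introduction

This paper concerns the quadratic program

$$\min_{x,p}\ \tfrac12x^\top H_xx+\tfrac12p^\top H_pp+f_x^\top x+f_p^\top p\qquad\text{s.t.}\quad C_xx+C_pp+c=0 \tag{1.1}$$

with state $x\in\mathbb R^{n_x}$ and design $p\in\mathbb R^{n_p}$. The matrices $H_x,H_p$ are symmetric and $C_x$ is invertible. Cross terms are added in section 4. Given invertible matrices $A_f\approx C_x$, $A_a\approx C_x^\top$ and $B$, put

$$K=\begin{bmatrix}H_x&0&C_x^\top\\0&H_p&C_p^\top\\C_x&C_p&0\end{bmatrix},\qquad R=\begin{bmatrix}0&0&A_a\\0&B&C_p^\top\\A_f&C_p&0\end{bmatrix}.$$

The approximate nullspace iteration for $w=(x,p,\lambda)$ is

$$w^{n+1}=w^n-R^{-1}\big(Kw^n+(f_x,f_p,c)\big). \tag{1.2}$$

Its rate is the spectral radius $\rho_{It}=\rho(I-R^{-1}K)$, and convergence means $\rho_{It}<1$. The reduced Hessian and its counterpart for the inexact solvers are

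$$S=H_p+C_p^\top C_x^{-\top}H_xC_x^{-1}C_p,\qquad S_A=H_p+C_p^\top A_a^{-1}H_xA_f^{-1}C_p .$$

All problems in this paper, including the extremal ones, have $S\succ0$. With $G_f=I-A_f^{-1}C_x$ and $G_a=I-A_a^{-1}C_x^\top$, the accuracy of the three solvers is described by bounds

$$\|G_f\|\le r_f,\qquad \|G_a\|\le r_a,\qquad \|I-B^{-1}S_A\|\le r_S. \tag{1.3}$$

The main result of Ito, Kunisch, Schulz and Gherman [IKSG10, Theorem 2.3] gives convergence if $\varepsilon=\max\{r_f,r_a,r_S\}<1/\tilde\theta$, with a rate bound of order $\varepsilon^{1/3}$. Here $\tilde\theta$ is built from norms of block matrices that depend on the problem and on the solvers. The authors point out that convergence occurs far outside this range, and they recommend $B\approx S_A$ in preference to $B\approx S$.

Related iterations are known as one-shot methods. Griewank [Gri06] reduced their eigenvalue problem to the design space and studied its real eigenvalues. Hamdi and Griewank [HG11] obtained convergence from an exact penalty function. Bosse, Lehmann and Griewank [BLG14] bounded the spectral radius of a cycle of state, adjoint and design steps. We take the reduction to the design space, and the idea of estimating the remainder in norm, from [Gri06, BLG14]. For linear inverse problems and a solver with contraction factor $r$, Bonazzoli, Haddar and Vu [BHV22, BHV24] proved sufficient step size conditions of order $(1-r)^4$, and exact conditions in the scalar case. Sufficient conditions for a nonsmooth primal-dual variant are given in [JV22].

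We replace the sufficient condition of [IKSG10] by results that are exact over classes of problems of arbitrary dimension. All except the first assume $A_a=A_f^\top$ and $B\succ0$.

- Under (1.3) and a bound $\gamma$ on the coupling, the worst-case rate is the root of one scalar equation. For fixed $\gamma$ and $r_f=r_a=r_S=\varepsilon$ it equals $\sqrt{2\gamma\varepsilon}+O(\varepsilon)$ (Theorem 2.2).
- For possibly indefinite $H_x,H_p$ and any $r<1$, we find the exact convergence region in terms of $\gamma$ and an upper bound for $S_A$ (Theorem 2.5).
- If $H_x\succ0$, $H_p\succeq0$ and $\|G_f\|_{H_x}\le r<1$, the worst-case rate is attained by one of three scalar problems, even though $G_f$ may be nonnormal (Theorem 2.7). In the norms of $H_x$ and $B$, the threshold $1/\tilde\theta$ can be replaced by $(5-\sqrt{17})/4$ and by no larger number (Corollary 2.3).
- For self-adjoint solvers and convex objectives, with singular $H_x$ and cross terms allowed, the exact threshold for a suitable bound on $S_A$ relative to $B$ is (Theorem 4.2)

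$$\beta_0(r)=\min\{2(1-r)^2,\ b(r)\},\qquad b(r)=\frac{(1-r)^3(1+r)}{r^2}. \tag{1.4}$$

Section 2 contains the convergence theory for (1.1), and section 3 applies it to optimal control. Section 4 treats cross terms and improves the one-step condition of [BHV24] to the optimal order $(1-r)^3$. Section 5 compares our bounds with the computations in [IKSG10].

## 2. Convergence results

All norms come from inner products and are extended to complex vectors. We write $\|v\|_W^2=v^*Wv$. The first step is to eliminate the state and the adjoint.

LEMMA 2.1. *A number $z$ with $|z|>\max\{\rho(G_f),\rho(G_a)\}$ is an eigenvalue of $I-R^{-1}K$ if and only if*

$$\Phi(z)=(z-1)B+H_p+C_p^\top(I-G_a/z)^{-1}A_a^{-1}H_x(I-G_f/z)^{-1}A_f^{-1}C_p \tag{2.1}$$

*is singular. Moreover, $\Phi(1)=S$.*

**Proof.** The eigenvectors are the null vectors of

$$(z-1)R+K=\begin{bmatrix}H_x&0&A_a(zI-G_a)\\0&(z-1)B+H_p&zC_p^\top\\A_f(zI-G_f)&zC_p&0\end{bmatrix}.$$

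The third row gives $x=-(I-G_f/z)^{-1}A_f^{-1}C_pp$, and the first gives $z\lambda=-(I-G_a/z)^{-1}A_a^{-1}H_xx$. The second row then reads $\Phi(z)p=0$. The last claim follows from $I-G_f=A_f^{-1}C_x$ and $I-G_a=A_a^{-1}C_x^\top$. $\square$

Our lower bounds come from the scalar problems

$$B=C_x=C_p=1,\quad A_f=\frac1{1-g_f},\quad A_a=\frac1{1-g_a},\quad H_p=1-a,\quad H_x=kA_fA_a \tag{2.2}$$

with $k>0$ and $|g_f|,|g_a|<1$. They have $G_f=g_f$, $G_a=g_a$ and $S_A=1-a+k$. The characteristic polynomial of their iteration matrix is

$$(z-g_f)(z-g_a)\Phi(z)=(z-a)(z-g_f)(z-g_a)+kz^2 .$$

Let $0<r_f,r_a<1$ and $r=\max\{r_f,r_a\}$. On $(r,\infty)$ the function

$$\Lambda(t)=\frac{t^2}{(t-r_f)(t-r_a)}-1=\sum_{(i,j)\ne(0,0)}\frac{r_a^ir_f^j}{t^{i+j}}$$

decreases from $\infty$ to $0$. Since $1-[(1+r_f)(1+r_a)]^{-1}<r_f+r_a\le\Lambda(1)$, problem (2.2) satisfies

$$S>S_A-k\Lambda(1)\qquad\text{if } g_f=-r_f,\ g_a=-r_a. \tag{2.3}$$

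THEOREM 2.2. *Assume (1.3), and let $\gamma>0$ be an upper bound for $\|B^{-1}C_p^\top\|\,\|A_a^{-1}H_x\|\,\|A_f^{-1}C_p\|$. Let $\kappa>r$ be the unique solution of*

$$\kappa=r_S+\gamma\Lambda(\kappa). \tag{2.4}$$

*Then $\rho_{It}\le\kappa\le\sqrt{2\gamma r}+r+r_S$. The iteration converges for all problems and solvers obeying these bounds if and only if*

$$r_S+\gamma\Lambda(1)<1. \tag{2.5}$$

*In that case one of them has $\rho_{It}=\kappa$.*

**Proof.** Let $z$ be an eigenvalue with $t=|z|>r$. Expansion of (2.1) gives

$$B^{-1}\Phi(z)=zI-(I-B^{-1}S_A)+\sum_{(i,j)\ne(0,0)}z^{-i-j}B^{-1}C_p^\top G_a^iA_a^{-1}H_xG_f^jA_f^{-1}C_p .$$

This matrix is singular, so $t\le r_S+\gamma\Lambda(t)$, that is, $t\le\kappa$. For $y=\sqrt{2\gamma r}+r_S$ we have

$$\gamma\Lambda(r+y)\le 2\gamma r/y+\gamma r^2/y^2\le\sqrt{2\gamma r}+r/2,$$

and hence $\kappa\le r+y$. Condition (2.5) is equivalent to $\kappa<1$.

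Now take (2.2) with $g_f=-r_f$, $g_a=-r_a$, $k=\gamma$ and $a=\gamma-r_S$. It obeys all the bounds, and $\Phi(-t)=-t+r_S+\gamma\Lambda(t)$. Thus $-\kappa$ is an eigenvalue. If $\kappa\le1$, then $\gamma\Lambda(1)\le1$, and (2.3) gives $S>0$. If (2.5) fails, multiply $r_S$ and $\gamma$ by a common factor in $(0,1]$ so that $\kappa=1$. The same construction then gives an admissible problem with eigenvalue $-1$. $\square$

REMARK 1. For $r_f=r_a=\varepsilon$ we have $\Lambda(\kappa)\ge2\varepsilon/\kappa$, so $\kappa\ge\sqrt{2\gamma\varepsilon}$. The exponent $1/3$ of [IKSG10] therefore improves to $1/2$ and no further. Condition (2.5) is optimal for the data $r_f,r_a,r_S,\gamma$. The constant $\tilde\theta$ uses other data, and we do not claim that the two conditions are nested for each individual problem.

For convex problems, a suitable choice of norms removes $\gamma$. From here on, $\Lambda$ is taken with $r_f=r_a=r\in(0,1)$, unless stated otherwise.

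COROLLARY 2.3. *Consider all problems and solvers with $H_x\succ0$, $H_p\succeq0$, $B\succ0$ and*

$$\|I-A_f^{-1}C_x\|_{H_x}\le r,\qquad\|I-A_a^{-\top}C_x\|_{H_x}\le r,\qquad\|I-B^{-1}S_A\|_B\le r_S .$$

(a) *Among those with $A_a=A_f^\top$, the largest rate is the root $\kappa>r$ of*

$$(1+\kappa)(\kappa-r)^2=(1+r_S)\kappa^2. \tag{2.6}$$

*All of these converge if and only if $1+r_S<2(1-r)^2$. For $r_S=r$ this means $r<(5-\sqrt{17})/4\approx0.219$.*

(b) *Let $A_a=A_f^\top$ and prescribe only $r$. For $B=S_A$ the largest rate is given by (2.6) with $r_S=0$. For $B=S$ it is given by (2.6) with $1+r_S=(1+r)^2$. The respective convergence thresholds are $r<1-1/\sqrt2\approx0.293$ and $r<3-2\sqrt2\approx0.172$.*

(c) *Without any relation between $A_a$ and $A_f$, the iteration converges if $r,r_S\le1/5$.*

**Proof.** Let $\Phi(z)p=0$ with $\|p\|_B=1$ and $t=|z|>r$. Put

$$\tilde G=I-A_a^{-\top}C_x,\qquad v=C_x^{-1}C_pp,\qquad u_f=(I-G_f)v,\qquad u_a=(I-\tilde G)v .$$

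Since $G_aA_a^{-1}=A_a^{-1}\tilde G^\top$,

$$0=z-1+p^*S_Ap+\sum_{(i,j)\ne(0,0)}z^{-i-j}(\tilde G^iu_a)^*H_xG_f^ju_f .$$

Consequently

$$t\le r_S+\|u_f\|_{H_x}\|u_a\|_{H_x}\Lambda(t). \tag{2.7}$$

From $H_p\succeq0$ we also get $\operatorname{Re}u_a^*H_xu_f\le\operatorname{Re}p^*S_Ap\le1+r_S$.

In case (a), $u_a=u_f$. So $t$ is at most the solution of (2.4) with $\gamma=1+r_S$, which is (2.6). The extremal problem of Theorem 2.2 then has $H_p=0$, $H_x>0$ and $A_a=A_f$, so it is admissible.

For (b), the bound on $G_f$ gives

$$(1-r)^2S\preceq S_A\preceq(1+r)^2S. \tag{2.8}$$

Hence $B=S$ allows $1+r_S=(1+r)^2$. For this value the extremal problem has $S=1=B$. For $r_S=0$ it has $S_A=B$.

For (c), we may assume $v\ne0$. In the real inner product $\operatorname{Re}u^*H_xv$, each of $u_f,u_a$ makes an angle of at most $\arcsin r$ with $v$. Therefore

$$(1-2r^2)\|u_f\|_{H_x}\|u_a\|_{H_x}\le\operatorname{Re}u_a^*H_xu_f\le1+r_S .$$

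If $t\ge1$, then (2.7) yields $t\le\frac15+\frac{30}{23}\cdot\frac9{16}<1$, a contradiction. $\square$

Part (b) proves the recommendation of [IKSG10] in a precise sense. In this class, the worst-case rate for $B=S_A$ is strictly smaller than that for $B=S$, for every $r$.

REMARK 2. No absolute threshold exists in the Euclidean norm. Take $A_f=A_a=I$, $G_f=\operatorname{diag}(r,-r)$, $C_p=(1,1)^\top$, $H_x=(1,-1)^\top(1,-1)+\eta I$, $H_p=0$ and $B=S_A=2\eta$. For any $r\in(0,1)$ and small $\eta>0$ we have $\Phi(-1)\ge4r^2-4\eta>0$. Since $\Phi(z)\to-\infty$ as $z\to-\infty$, there is an eigenvalue below $-1$.

We turn to slow solvers, for which the design step has to be damped. For the rest of this section let

$$A_a=A_f^\top,\qquad B\succ0,\qquad G=G_f,\qquad Z=A_f^{-1}C_p .$$

Then

$$\Phi(z)=(z-1)B+H_p+Z^\top(I-G^\top/z)^{-1}H_x(I-G/z)^{-1}Z. \tag{2.9}$$

The next lemma is a matrix form of the classical coefficient test for univalence.

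LEMMA 2.4. *Let $\Psi(z)=(z-1)B+\sum_{j\ge0}S_jz^{-j}$ with real symmetric $S_j$. Suppose that $\pm S_j\preceq s_jB$ for $j\ge1$, where $s_2>0$, and that $t>0$ satisfies*

$$d(t):=\sum_{j\ge1}js_jt^{-j-1}\le1 .$$

*If $\Psi(t)\succ0\succ\Psi(-t)$, then $\Psi(z)$ is invertible for all $|z|\ge t$.*

**Proof.** For distinct $z,\zeta$ of modulus at least $t$,

$$|z^{-j}-\zeta^{-j}|\le jt^{-j-1}|z-\zeta|,$$

and the inequality is strict for $j=2$. For $\|p\|_B=1$, all difference quotients of $\psi(z)=p^*\Psi(z)p$ in this region therefore have positive real part. Thus $\psi$ is injective there. Since $\psi(\bar z)=\overline{\psi(z)}$, it has no nonreal zero. It increases on $[t,\infty)$ and on $(-\infty,-t]$, so the sign conditions exclude real zeros. $\square$

THEOREM 2.5. *Let $0<r<1$ and $\beta,\gamma>0$. Consider all problems and solvers with $A_a=A_f^\top$, $B\succ0$ and $S\succ0$ for which some $W\succ0$ satisfies*

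$$\|G\|_W\le r,\qquad \pm H_x\preceq W,\qquad Z^\top WZ\preceq\gamma B,\qquad S_A\preceq\beta B .$$

*The iteration converges for all of them if and only if*

$$2\gamma r\le(1-r)^3\qquad\text{and}\qquad\beta+\gamma\Lambda(1)<2. \tag{2.10}$$

*If (2.10) holds and $S\succeq\alpha B$ with $\alpha>0$, then $\rho_{It}\le\max\{t_0,t_1,1-\alpha/2\}$. Here $t_0,t_1>r$ solve $(t_0-r)^3=2\gamma rt_0$ and $1+t_1=\beta+\gamma\Lambda(t_1)$.*

**Proof.** The function (2.9) has the form required in Lemma 2.4, with $S_0=S_A$ and

$$S_j=\sum_{i=0}^j(G^iZ)^\top H_xG^{j-i}Z,\qquad s_j=(j+1)\gamma r^j,\qquad d(t)=\frac{2\gamma rt}{(t-r)^3}.$$

Furthermore, $\Phi(-t)\preceq(\beta+\gamma\Lambda(t)-1-t)B$ and $\Phi(1)=S\succ0$. Under (2.10) the lemma applies with $t=1$, which proves convergence.

If $t_0\le t\le1$, then $\Phi'\preceq(1+d)B\preceq2B$ on $[t,1]$, so $\Phi(t)\succeq(\alpha-2(1-t))B$. Hence the lemma applies to every $t\le1$ that exceeds the stated maximum. This proves the rate bound.

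Suppose that the first condition in (2.10) fails. Take (2.2) with $g_f=g_a=r$, $k=\gamma$ and $W=H_x$, and choose $a$ so that $S=\eta\in(0,\beta]$. Then $S_A=\eta-\gamma\Lambda(1)\le\beta$. The function $\Phi-\eta$ is independent of $\eta$, vanishes at $1$, and has derivative $1-d(1)<0$ there. For small $\eta$, therefore, $\Phi$ is negative somewhere in $(1,\infty)$ and has a zero in that interval.

Suppose that only the second condition fails. Take $g_f=g_a=-r$ and $k=\gamma$, and choose $a$ so that $S_A=2-\gamma\Lambda(1)\le\beta$. Then $\Phi(-1)=0$. The first condition gives $\gamma\Lambda(1)\le(1-r)(2-r)/2<1$, so $S>0$ by (2.3). $\square$

For convex problems we can determine the worst-case rate itself for all parameter values. Write

$$\pi_{a,k,g}(z)=(z-a)(z-g)^2+kz^2,$$

and let $\varrho(a,k,g)$ be the largest modulus of its roots. As in the classical stability test for cubics, we use products of pairs of roots. By Vieta's formulas, the roots $z_1,z_2,z_3$ of $(z-a)(z^2-2m_1z+m_2)+kz^2$ satisfy

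$$\prod_{i<j}(t^2-z_iz_j)=(t^2-m_2)(t^4-2am_1t^2+a^2m_2)-kam_2t^2. \tag{2.11}$$

LEMMA 2.6. *If $a,k,r>0$ and $t>\varrho(a,k,r)$, then $t^2>ar$ and $(t^2-r^2)(t^2-ar)^2>kar^2t^2$.*

**Proof.** Since $\pi_{a,k,r}(0)<0<\pi_{a,k,r}(r)$, one root lies in $(0,r)$. The product of all three roots is $ar^2$, so the product of the other two exceeds $ar$. This gives the first claim. For $m_1=r$ and $m_2=r^2$, expression (2.11) is a monic real polynomial in $t^2$ whose zeros have modulus at most $\varrho(a,k,r)^2$. It is therefore positive at the given $t$. $\square$

THEOREM 2.7. *Let $0<r<1$ and $0<\alpha,\gamma\le\beta$. Consider all problems and solvers with $A_a=A_f^\top$, $B\succ0$, $H_x\succ0$, $H_p\succeq0$ and*

$$\|G\|_{H_x}\le r,\qquad\alpha B\preceq S_A\preceq\beta B,\qquad Z^\top H_xZ\preceq\gamma B .$$

*Put $\gamma_0=\min\{\alpha,\gamma\}$, $a_1=1-\beta+\gamma$ and $a_2=1-\alpha+\gamma_0$. The maximum of $\rho_{It}$ over this class is*

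$$\kappa=\max\{\varrho(a_1,\gamma,-r),\ \varrho(a_2,\gamma_0,-r),\ \varrho(a_2,\gamma,r)\}. \tag{2.12}$$

*We have $\kappa<1$ if and only if*

$$\beta+\gamma\Lambda(1)<2\qquad\text{and}\qquad\gamma a_2r^2<(1-r^2)(1-a_2r)^2. \tag{2.13}$$

*For $\gamma=\beta$ the bound on $Z^\top H_xZ$ is automatic, and (2.13) becomes $\beta<\beta_0(r)$.*

**Proof.** The three triples in (2.12) define problems (2.2) with $g_f=g_a$ and $H_p\ge0$. Their values of $S_A$ are $\beta$, $\alpha$ and $\max\{\alpha,\gamma\}$. They belong to the class, so the value $\kappa$ is attained.

For the upper bound, replace $G$ by $H_x^{1/2}GH_x^{-1/2}$ and $Z$ by $H_x^{1/2}Z$ in (2.9). We may thus assume $H_x=I$. Since $\pi_{a_1,\gamma,-r}(-r)>0$, we have $\kappa>r$. It therefore suffices to consider eigenvalues $z$ with $t=|z|>r$.

Let $\Phi(z)p=0$ and $\|p\|_B=1$. Set $u=Zp$, $k=\|u\|^2$ and $a=1-p^*H_pp$. Then

$$z-a+z^2u^*y=0,\qquad\text{where}\quad(zI-G)(zI-G^\top)y=u. \tag{2.14}$$

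The hypotheses give

$$k\le\gamma,\qquad\alpha\le1-a+k\le\beta,\qquad a\le\min\{1,1-\alpha+\gamma\}=a_2 .$$

*Case 1: $z=-t$.* Equation (2.14) gives $t+a=\|(I+G/t)^{-1}u\|^2\le k+k\Lambda(t)$. Hence

$$1+t\le\beta+\gamma\Lambda(t). \tag{2.15}$$

This says that $\pi_{a_1,\gamma,-r}(-t)\ge0$, so this cubic has a root in $(-\infty,-t]$.

*Case 2: $z=t$.* With $\vartheta=t^2/(t+r)^2$ we get $a-t=\|(I-G/t)^{-1}u\|^2\ge k\vartheta$. Hence

$$t\le a-k\vartheta\le a_2-\gamma_0\vartheta. \tag{2.16}$$

For $k\ge\gamma_0$ the last inequality follows from $a\le a_2$. For $k<\gamma_0$ it follows from $a\le1-\alpha+k$ and $\vartheta<1$. Thus $\pi_{a_2,\gamma_0,-r}(t)\le0$, and this cubic has a root in $[t,\infty)$.

*Case 3: $z$ is not real.* Then $u^*y\ne0$. Define

$$m_1=\frac{\operatorname{Re}y^*Gy}{\|y\|^2},\qquad m_2=\frac{\|G^\top y\|^2}{\|y\|^2},\qquad k'=\frac{|u^*y|^2}{\|y\|^2}.$$

These real numbers satisfy $m_1^2\le m_2\le r^2$ and $0<k'\le\gamma$. The second equation in (2.14) gives $y^*u/\|y\|^2=z^2-2m_1z+m_2$. Multiplying the first equation by this quantity, we obtain

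$$(z-a)(z^2-2m_1z+m_2)+k'z^2=0 .$$

Both $z$ and $\bar z$ are roots of this real cubic, and $z\bar z=t^2$. So (2.11) vanishes, and

$$k'am_2t^2=(t^2-m_2)(t^4-2am_1t^2+a^2m_2)\ge(t^2-m_2)\big(t^2-|a|\sqrt{m_2}\big)^2 .$$

The right-hand side is nonnegative, and it is positive if $am_2=0$. Hence $0<a\le a_2$, and

$$(t^2-r^2)\max\{t^2-a_2r,0\}^2\le\gamma a_2r^2t^2. \tag{2.17}$$

Lemma 2.6 now shows that $t\le\varrho(a_2,\gamma,r)$. This completes the proof of (2.12).

Under (2.13), none of (2.15)–(2.17) can hold with $t\ge1$. For (2.16) this follows from $a_2\le1$. For (2.17), note that $(1-r^2/t^2)(t^2-a_2r)^2$ increases on $[1,\infty)$. Thus $\kappa<1$.

Conversely, let $\kappa<1$. Then $\pi_{a_1,\gamma,-r}(-1)<0$, which is the first condition in (2.13). The second is trivial if $a_2\le0$, and otherwise it is Lemma 2.6 with $t=1$. Finally, $\gamma=\beta$ gives $a_2=1$, and (2.13) reduces to $\beta<\beta_0(r)$. $\square$

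## 3. Application to optimal control

A discretized distributed control problem has the form

$$\min\ \tfrac12\|x-\hat x\|_M^2+\tfrac\mu2\|p\|_M^2\qquad\text{s.t.}\quad Lx=Mp,$$

with mass matrix $M\succ0$, invertible stiffness matrix $L$ and $\mu>0$. Assume that $A_a=A_f^\top$ and that the solver contracts in the discrete $L_2$ norm, so that $\|I-A_f^{-1}L\|_M\le r<1$. It is reported in [IKSG10] that the constants of the perturbation analysis grow under mesh refinement. The following bound has no such dependence.

COROLLARY 3.1. *Let $B\succ0$ and $\omega_1B\preceq S\preceq\omega_2B$, where $0<\omega_1\le\omega_2<\beta_0(r)/(1+r)^2$. Then $\rho_{It}\le\kappa<1$, with $\kappa$ depending only on $r,\omega_1,\omega_2$.*

**Proof.** By (2.8), Theorem 2.7 applies with $\alpha=\omega_1(1-r)^2$ and $\beta=\gamma=\omega_2(1+r)^2$. $\square$

For $L\succ0$, the matching idea of Pearson and Wathen [PW12] provides such a $B$. Put $N=M^{1/2}L^{-1}M^{1/2}$, so that $S=M^{1/2}(\mu I+N^2)M^{1/2}$. Then $B=\omega_2^{-1}M^{1/2}(\sqrt\mu I+N)^2M^{1/2}$ satisfies the spectral bounds with $\omega_1=\omega_2/2$, for every mesh and every $\mu$.

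The cheaper choice $B=H_p$ behaves differently.

COROLLARY 3.2. *Let $B=\mu M$ and $\gamma=\|A_f^{-1}M\|_M^2/\mu$. Then $\rho_{It}\le\kappa$, where $\kappa>r$ solves $(\kappa-r)^2=\gamma\kappa$.*

*Equality holds for one Jacobi sweep on the three-point Dirichlet Laplacian on $[0,1]$ with mesh size $h\le1/3$ and $r=\cos\pi h$. In that case the iteration converges if and only if*

$$\mu>\frac{h^4}{4(1-\cos\pi h)^2}.$$

**Proof.** Use (2.7) with $r_S=\gamma$ and $\|u_f\|_M^2\le\gamma$. In the Jacobi case, $M=hI$, $A_f=2h^{-1}I$ and $\gamma=h^4/(4\mu)$. The sine vector $p$ of highest frequency satisfies $Gp=-rp$. Hence

$$\Phi(z)p=\mu h\big(z+\gamma z^2/(z+r)^2\big)p,$$

which vanishes at $z=-\kappa$. Finally, $\kappa<1$ is equivalent to $\gamma<(1-r)^2$. $\square$

The critical value of $\mu$ exceeds $\pi^{-4}$ and tends to it as $h\to0$. For $\mu\le\pi^{-4}$, no mesh refinement makes this iteration converge, although $r_S\to0$.

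## 4. Generalizations

We now allow a full symmetric Hessian

$$H=\begin{bmatrix}H_x&H_{xp}\\H_{px}&H_p\end{bmatrix}$$

in the objective and in $K$, and leave $R$ unchanged. The elimination in Lemma 2.1 adds the terms

$$-H_{px}(I-G_f/z)^{-1}A_f^{-1}C_p-C_p^\top(I-G_a/z)^{-1}A_a^{-1}H_{xp}$$

to $\Phi(z)$. The matrices $S$ and $S_A$ are the values of $\Phi(z)-(z-1)B$ at $z=1$ and $z=\infty$. For arbitrary $r_f,r_a$, the proof of $\rho_{It}\le\kappa$ in Theorem 2.2 carries over once

$$\|B^{-1}H_{px}\|\,\|A_f^{-1}C_p\|\frac{r_f}{\kappa-r_f}+\|B^{-1}C_p^\top\|\,\|A_a^{-1}H_{xp}\|\frac{r_a}{\kappa-r_a}$$

is added to the right-hand side of (2.4).

The proof of Theorem 2.7 does not carry over, because the solver need not contract in the seminorm of $H$. For self-adjoint solvers we can nevertheless recover the threshold $\beta_0(r)$. The argument rests on an extremal problem for affine functions.

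LEMMA 4.1. *Let $0<r<1$ and $0<\sigma<2$. Put $q=1/(1+\sigma)$ and $D(g)=(1-g)^2+\sigma^2g$. There is a real affine function $\ell$ with*

$$|\ell|\le D\ \text{ on }[-r,r]\qquad\text{and}\qquad\ell(q)\ge\sqrt{\beta_0(r)(1-q^2)} .$$

**Proof.** We have $D(q)=\sigma(1-q^2)=\sqrt{b(q)(1-q^2)}$. The function $b$ is decreasing, and $b(r)\ge2(1-r)^2$ exactly when $r\le r_0:=1/\sqrt3$. We distinguish four cases.

(i) *$\sigma\ge\sqrt3$.* Take $\ell(g)=(1-r)(1+g)$. We have $D\ge1+g$ for $g\ge0$ and $D\ge(1+g)^2$ for $g\le0$, so $0\le\ell\le D$ on $[-r,r]$. Since $q>1/3$, also $(1+q)^2\ge2(1-q^2)$.

In the remaining cases $\sigma<\sqrt3$.

(ii) *$q\le r$.* Take $\ell=D-(g-q)^2\le D$. The minimum of $D+\ell$ on $\mathbb R$ is $\sigma(3-\sigma^2)D(q)\ge0$. Moreover $\ell(q)=D(q)$ and $b(q)\ge b(r)$.

(iii) *$r_0\le r<q$.* Put $s=1/r-1$, so that $\sigma<s<3/4$. Take $\ell=D-(g-r)(g-r^{-2})$. Then $\ell\le D$ on $[-r,r]$, and

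$$D+\ell=g^2+eg+1-s,\qquad e=2\sigma^2+(1+r)s^2+s-2 .$$

Here $e\le4s^2+s-2<1<2\sqrt{1-s}$. Also $e\ge-(1-s)(2+s)\ge-2\sqrt{1-s}$, because $(1-s)(2+s)^2\le4$. Hence $D+\ell\ge0$. Finally,

$$\ell(q)=q(rs^2+s^2+\sigma^2-s\sigma)\ge q(rs^2+s\sigma)=s(1-rq)\ge s\sqrt{(1-r^2)(1-q^2)},$$

and $s^2(1-r^2)=b(r)$.

(iv) *$r<r_1:=\min\{q,r_0\}$.* We claim that for some $g_1\ge\sqrt3$ the function $\ell_1=D-(g-r_1)(g-g_1)$ has the asserted properties with $r_1$ in place of $r$. If $q>r_0$, this is case (iii), with $g_1=3$. If $q\le r_0$, take $g_1=\sqrt3$, so that $\ell_1(q)=D(q)$. The monic quadratic $P=D+\ell_1$ satisfies

$$P(q)>0,\qquad P(-q)=2q(\sqrt3-\sigma)(\sqrt3+\sigma-1)>0,\qquad P(0)=2-\sqrt3q\ge1 .$$

If $P$ were negative somewhere in $[-q,q]$, both roots would lie in that interval. Their product is $P(0)\ge1$, so this is impossible, and the claim follows.

Now take $\ell=D-(g-r)(g-g_1)$. On $[-r,r]$ we have $-D\le\ell_1\le\ell\le D$. The Cauchy–Schwarz inequality gives $g_1-q\ge\sqrt3-q\ge\sqrt{2(1-q^2)}$. Therefore

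$$\ell(q)=\ell_1(q)+(r_1-r)(g_1-q)\ge(1-r)\sqrt{2(1-q^2)}.\qquad\square$$

THEOREM 4.2. *Let $0<r<1$ and $\beta>0$. Consider all problems and solvers with $A_a=A_f^\top$, $B\succ0$ and $S\succ0$ for which some $W\succ0$ and $W_p\succeq0$ satisfy*

$$WG=G^\top W,\qquad\rho(G)\le r,\qquad0\preceq H\preceq\operatorname{diag}(W,W_p),\qquad W_p+Z^\top WZ\preceq\beta B .$$

*The iteration converges for all of them if and only if $\beta<\beta_0(r)$.*

In the symmetric setting of [IKSG10, Corollary 2.4], where $C_x=C_x^\top$ and $A_f\succ0$, one can take for $W$ a suitable multiple of $A_f$.

**Proof.** Necessity follows from the scalar problems of Theorem 2.7 with $\gamma=\beta$, $W=H_x$ and $W_p=H_p$.

For sufficiency, put $\mathcal G=\operatorname{diag}(G,0)$ and $T=\begin{bmatrix}-Z\\I\end{bmatrix}$. Then

$$\Phi(z)=(z-1)B+T^\top(I-\mathcal G^\top/z)^{-1}H(I-\mathcal G/z)^{-1}T .$$

Suppose that $\Phi(z)p=0$ with $|z|=1$ and $\|p\|_B=1$, and set $u=Tp$. Since $G$ is self-adjoint with respect to $W$, every real rational function $f$ without poles in $[-r,r]$ satisfies

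$$\|f(\mathcal G)u\|_H^2\le\beta\max_{[-r,r]}f^2. \tag{4.1}$$

The value $z=1$ is excluded by $S\succ0$. The value $z=-1$ would give $2=\|(I+\mathcal G)^{-1}u\|_H^2\le\beta/(1-r)^2$, contrary to $\beta<\beta_0(r)$.

For nonreal $z$ put $\xi=\operatorname{Re}z$ and $\sigma=|1-z|$. Take $q$, $D$ and $\ell(g)=l_0+l_1g$ from Lemma 4.1, and note that $D(g)=(1-zg)(1-\bar zg)$. Define

$$y_0=D(\mathcal G)^{-1}u,\quad y_1=\mathcal Gy_0,\quad m_0=\|y_0\|_H^2,\quad m_1=\operatorname{Re}y_0^*Hy_1,\quad m_2=\|y_1\|_H^2 .$$

Then

$$0=p^*\Phi(z)p=z-1+(y_0-\bar zy_1)^*H(y_0-zy_1)=z-1+m_0-2m_1z+m_2z^2 .$$

Substitute $z^2=2\xi z-1$ and compare the real coefficients of $1$ and $z$. This gives

$$m_0=1+m_2,\qquad2m_1=1+2\xi m_2. \tag{4.2}$$

It follows that $\|y_0-y_1\|_H^2=\sigma^2m_2$. The triangle inequality yields $1+m_2\le(1+\sigma)^2m_2$, that is, $m_2\ge q^2/(1-q^2)$. By (4.2),

$$\|l_0y_0+l_1y_1\|_H^2=l_0^2+l_0l_1+|l_0+zl_1|^2m_2,$$

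which is nondecreasing in $m_2$. At $m_2=q^2/(1-q^2)$, relations (4.2) give $(m_0,m_1,m_2)=(1,q,q^2)/(1-q^2)$. Using (4.1) with $f=\ell/D$, we conclude that

$$\beta\ge\|l_0y_0+l_1y_1\|_H^2\ge\frac{\ell(q)^2}{1-q^2}\ge\beta_0(r).$$

This contradiction shows that no eigenvalue lies on the unit circle.

The same holds with $B/\omega$ in place of $B$ for every $\omega\in(0,1]$, since the hypotheses are preserved. For small $\omega$, Lemma 2.4 applies with $t=1$ and $s_j=\omega\beta(j+1)r^j$, so all eigenvalues lie inside the circle. They depend continuously on $\omega$ and cannot cross it. Hence they lie inside for $\omega=1$. $\square$

Lemma 2.4 also applies to iterations in which the adjoint update uses an older state. The semi-implicit one-step method of [BHV24] treats the objective $\frac12\|Ex-\hat y\|^2+\frac\mu2\|p\|^2$, $\mu\ge0$, subject to $x=Gx+Zp+f$. It assumes that $E(I-G)^{-1}Z$ is injective, and it reads

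$$\begin{aligned}p^{n+1}&=(p^n-\tau Z^\top\lambda^n)/(1+\tau\mu),\\ x^{n+1}&=Gx^n+Zp^{n+1}+f,\\ \lambda^{n+1}&=G^\top\lambda^n+E^\top(Ex^n-\hat y).\end{aligned}$$

COROLLARY 4.3. *Let $\|G\|_2\le r$ with $0<r<1$. This method converges for every $\tau>0$ with*

$$\frac1\tau+\mu\ge\|E\|_2^2\|Z\|_2^2\,\frac{1+r}{(1-r)^3}. \tag{4.3}$$

*For $\mu=0$, the right-hand side cannot be reduced by more than the factor $(1+r)^2$.*

**Proof.** Eliminate $x$ and $\lambda$ as in Lemma 2.1 (see also [BHV24, (19)]). An eigenvalue with $|z|\ge1$ makes

$$\Psi(z)=(z-1)B+\mu I+z^{-1}Z^\top(I-G^\top/z)^{-1}E^\top E(I-G/z)^{-1}Z$$

singular, where $B=(\tau^{-1}+\mu)I$. Put $\gamma=\|E\|_2^2\|Z\|_2^2/(\tau^{-1}+\mu)$. In Lemma 2.4 we can take $s_j=j\gamma r^{j-1}$, so that $d(1)=\gamma(1+r)/(1-r)^3\le1$. Injectivity gives $\Psi(1)\succ0$, and $\Psi(-1)\preceq-(2/\tau+\mu)I$. Hence no such eigenvalue exists.

For scalars with $G=r$ and $\mu=0$, the characteristic polynomial is $(z-1)(z-r)^2+\gamma z$ (cf. [BHV22, Appendix C]). Its roots satisfy $\prod_{i<j}(1-z_iz_j)=(1-r)^3(1+r)-\gamma$. This number must be positive for convergence. $\square$

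The condition of [BHV24, Proposition 3.5] implies

$$\tau^{-1}>\|E\|_2^2\|Z\|_2^2\,(1-r)^{-4}\max\{4r^2,\tfrac54(1-r^2)^2\}.$$

The maximum is at least $1-r^2$, so (4.3) is less restrictive for every $r\in(0,1)$.

## 5. Numerical illustration

We evaluate our bound for the one-dimensional control problem in [IKSG10, Table 5.1], with $h=1/20$, $\mu=0.1$ and $B=S_A$. The contraction factors listed there are those of $i+1$ Jacobi sweeps, $r=\cos^{i+1}\pi h$. The sine basis diagonalizes all matrices and gives $Z^\top H_xZ\preceq\gamma B$ with

$$\gamma=\frac{(1-r)^2}{(1-r)^2+\mu\lambda_1^2},\qquad\lambda_1=\frac{2(1-\cos\pi h)}{h^2}.$$

By (2.7), the rate is at most the solution of $\kappa=\gamma\Lambda(\kappa)$. In the table, the observed rates and the earlier bounds are quoted from [IKSG10].

| $i$ | $r$ | $\gamma$ | observed $\rho_{It}$ | bound of [IKSG10] | $\kappa$ |
|---|---|---|---|---|---|
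| 0 | 0.9877 | $1.56\cdot10^{-5}$ | 0.992 | 1.160 | 0.992 |
| 5 | 0.9284 | $5.29\cdot10^{-4}$ | 0.928 | 1.834 | 0.951 |
| 150 | 0.1540 | 0.0687 | 0.178 | 1.318 | 0.278 |
| 200 | 0.0829 | 0.0798 | 0.124 | 0.831 | 0.184 |
| 250 | 0.0446 | 0.0860 | 0.091 | 0.579 | 0.124 |

The new bound proves convergence in every row, including the case of a single sweep. For $h=1/100$, $\mu=10^{-3}$ and a single sweep, Corollary 3.2 gives $\rho_{It}\approx1.0011$. This is the divergence reported in [IKSG10, Table 5.2]. The convergent rows of that table use an even number of sweeps, so that $G\succeq0$. Our bounds ignore the sign of the spectrum of $G$ and do not cover those rows.

## 6. Conclusions

The results answer three questions about iteration (1.2).

- *How fast is it in the worst case?* The rate is given by (2.4) under norm bounds alone, and by (2.12) for the convex class of Theorem 2.7.
- *How accurate must the solvers be?* In the setting of Corollary 2.3(a), errors below $(5-\sqrt{17})/4$ suffice. For $A_a=A_f^\top$, any contraction factor below one suffices once $B\succ0$ is large enough. Theorems 2.5, 2.7 and 4.2 say exactly how large for their classes.
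- *Should $B$ be $S_A$ or $S$?* In the setting of Corollary 2.3(b), $S_A$ is strictly better in the worst case.

Exactness refers throughout to asymptotic rates over the stated classes, and an individual problem may converge faster. For unrelated forward and adjoint solvers, we have only located the best constant in Corollary 2.3 between $1/5$ and $(5-\sqrt{17})/4$. We have also not determined the exact threshold in Theorem 4.2 when self-adjointness is replaced by $\|G\|_W\le r$.
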